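# Soft Permutation Invariance Forces Sum Pooling in Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks can be regularized until their output hardly depends on the order of the input, and such networks have been proposed as a compact alternative to sum pooling. We determine what they can compute when the input consists of $n$ i.i.d. symbols from a finite alphabet $\mathcal X$. Suppose a recurrent model has $S$ bits of state, and a random shuffle changes its output by $\varepsilon$ in mean square. Then the model is within $\varepsilon+\eta$ of a DeepSets model that sums $\mathrm{poly}(S,\log(n|\mathcal X|),1/\eta)$ binary features. This holds for every distribution of the symbols, every length and every update rule. The coefficient of $\varepsilon$ is optimal, and no invariant model comes closer than $\varepsilon/2$.

It follows that on i.i.d. data, one-pass streaming algorithms for order-independent functions can be replaced by linear sketches, even though the stream has no deletions. For mixtures of $K$ i.i.d. sources the number of features grows linearly in $K$, and this growth is necessary up to logarithmic factors.

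## 1 Introduction

Many learning tasks take an unordered collection as input. The standard architecture for them is DeepSets (Zaheer et al., 2017), which embeds each element, adds the embeddings and decodes the sum:
$$x\mapsto\rho\Big(\sum_{i=1}^n\varphi(x_i)\Big).\tag{1}$$

Cohen-Karlik, Ben David and Globerson (2020) proposed to train an RNN instead, with a penalty on its sensitivity to order. Their approach appears to offer two kinds of freedom. A recurrent state can aggregate by operations other than addition, such as taking a maximum. Also, invariance is enforced only softly and only on the data distribution, so the updates need not commute. They asked what the relative advantages of the different implementations are, and showed that parity needs fewer neurons in an RNN than in DeepSets.

The parity example concerns the cost of the decoder $\rho$, since a single sum already contains the answer. It leaves open the question about aggregation itself. Can a small recurrent state retain order-independent information that no small collection of sums retains?

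Here we show that for i.i.d. elements it cannot. Moreover, the invariance penalty of any RNN equals its squared distance from the compact DeepSets models, up to a factor of two and an arbitrarily small additive term. Regularizing towards permutation invariance is therefore regularizing towards sum pooling.

The reductions from streaming to linear sketching that we know of rely on updates that can be undone. An RNN has no such updates, and over a large alphabet its input may never repeat a symbol. We recover an additive structure from permutation symmetry instead, through a de Finetti argument whose cost depends on the memory and not on the alphabet. A comparison of forward and backward runs then keeps the error from growing with the memory or the length.

Section 2 fixes the setting and Section 3 states the results. Section 4 proves the main theorem, with some proofs deferred to the Appendix. Section 5 reviews related work, and Section 6 gives matching examples.

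## 2 Formulation

The input is $x=(x_1,\dots,x_n)\in\mathcal X^n$, where $\mathcal X$ is finite. Unless stated otherwise, $x\sim\mu^n$ for an arbitrary distribution $\mu$. We write $x_A$ for the entries in positions $A\subseteq[n]$, and $\|f\|^2=\mathbb E|f(x)|^2$.

**Definition 1.** An *$S$-bit RNN*, where $S\ge1$, has at most $2^S$ states, an initial state $s_0$, and arbitrary updates $s_t=f_t(s_{t-1},x_t)$. Its output $g(x)$ is a function of $s_n$ with values in the unit ball of a Euclidean space $\mathcal Y$.

This covers standard RNNs, GRUs, LSTMs and state space models in finite precision.

**Definition 2.** A *DeepSet of width $d$* is a function of the form (1) with $\varphi:\mathcal X\to\{0,1\}^d$ and arbitrary $\rho$.

Binary features prevent the whole input from being hidden in the digits of one real number. We use two simple facts about them.

- The sum of a $b$-bit integer feature is determined by the sums of $O(b)$ binary features, namely its digits after a shift.
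- Identify $\mathcal X$ with $\{1,\dots,|\mathcal X|\}$ and let $R\subseteq\mathcal X$. The sums of $\mathbf 1_R(x_i)x_i^t$ for $0\le t\le r$ give the number of entries in $R$. If this number is at most $r$, they also give the multiset of those entries, by Newton's identities.

**Definition 3.** Let $\pi$ be a uniformly random permutation, and put $\mathrm{Sym}f(x)=\mathbb E_\pi f(x_\pi)$. The *shuffle defect* and the *Janossy pooling* of $g$ are
$$\varepsilon=\mathbb E\,|g(x)-g(x_\pi)|^2,\qquad F=\mathrm{Sym}\,g .$$

The defect is the regularizer $R_{SUB}$ of Cohen-Karlik et al., applied only to outputs and only at full length. It vanishes whenever their regularizer $R_{SIRE}$ does. The function $F$ is the invariant model of Murphy et al. (2019).

Since $\mathrm{Sym}$ is an orthogonal projection, $\|g-F\|^2=\varepsilon/2\le1$, and
$$\|g-f\|^2=\varepsilon/2+\|F-f\|^2\quad\text{for every permutation invariant }f.\tag{2}$$

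## 3 Compact DeepSets for Recurrent Models

In this section $C$ is an absolute constant, $\eta\in(0,1/2]$, and
$$d^*=\Big(\frac{S+\log_2(n|\mathcal X|)}{\eta}\Big)^C .$$

**Theorem 1.** For every $\mu$, every $n$ and every $S$-bit RNN with shuffle defect $\varepsilon$, there is a DeepSet $\hat g$ of width at most $d^*$ such that
$$\|F-\hat g\|^2\le\varepsilon/2+\eta\qquad\text{and}\qquad\|g-\hat g\|^2\le\varepsilon+\eta .$$

Together with (2), this places the squared distance from $g$ to the DeepSets of width $d^*$ between $\varepsilon/2$ and $\varepsilon+\eta$. The defect need not be small in terms of $S$ or $n$. The hidden states may depend on the order in any way.

**Corollary 2.** Let $y$ be a permutation invariant function with finitely many values. Suppose a possibly randomized one-pass algorithm with $S$ bits of memory computes $y$ with error probability $\beta$ under $\mu^n$. Then a DeepSet of width at most $d^*$ computes $y$ with error probability at most $4\beta+\eta$.

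The pooled vector is a $0/1$ matrix applied to the histogram of the input. Thus a lower bound for linear sketches on an i.i.d. distribution transfers, with polynomial loss, to insertion-only streams in random order.

**Corollary 3.** Suppose $x$ is drawn from a mixture of $K$ i.i.d. distributions, and $\varepsilon$ is measured under the mixture. Then some DeepSet $\hat g$ of width at most $Kd^*$ satisfies $\|g-\hat g\|^2\le\varepsilon+\eta$.

Both corollaries are proved in the Appendix.

## 4 From Soft Invariance to Sum Pooling

We first find modular sums that account for the rapidly varying part of $F$, of which parity is an example. Once they are factored out, $F$ is nearly affine in each short block of the input. We then show that few directions in these affine functions matter, apart from a part of squared norm about $\varepsilon/2$. Finally, we simulate the statistics of the individual blocks from pooled statistics.

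**Conventions.** Discard symbols of probability zero, and replace $S$ by $S+\log_2(n|\mathcal X|)$. Fix $\alpha\in(0,1/2]$. A quantity is *polynomial* if it is at most $(S/\alpha)^{O(1)}$. All implied constants are absolute.

If $n$ is polynomial, power sums recover the whole multiset, and hence $F$. We therefore assume that $n$ exceeds a sufficiently large fixed power of $S/\alpha$.

Entropies are in nats. We often use the fact that, for independent $Z_1,\dots,Z_t$ and any discrete $W$,
$$\sum_i I(Z_i;W)\le H(W).\tag{3}$$

### 4.1 Small Sets Act Through a Sum

For a map $u$ from $\mathcal X$ to an abelian group, write
$$u(x_A)=\sum_{i\in A}u(x_i),\qquad Q_Af=\mathbb E\big[f\mid u(x_A),\,x_{[n]\setminus A}\big].$$

**Lemma 4.** There are a group $\mathbb G=\mathbb Z_q^r$, a map $u:\mathcal X\to\mathbb G$ and $\delta\in(0,\alpha]$, with $r\log q$ and $1/\delta$ polynomial, such that $\|F-Q_AF\|^2\le\alpha$ whenever $|A|\le\delta n$.

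The proof is in the Appendix. The lemma holds for every RNN, whatever its defect. Applying it to $1/\delta$ sets in turn would give the useless error bound $\alpha/\delta$, so more is needed.

### 4.2 Factoring Out the Modular Sums

Set
$$H=1+\ln|\mathbb G|,\qquad D=\lceil16H/(\alpha\delta)\rceil,\qquad k=\lceil2D^2/\alpha\rceil,\qquad m=\lfloor n/k\rfloor .$$
Split $[n]$ into consecutive blocks $B_1,\dots,B_k$ of sizes $m_j$, where $m_j=m$ for $j<k$ and $m\le m_k\le2m$.

A *reservoir* is a union of $\lfloor\delta k/2\rfloor$ of the first $k-1$ blocks. All reservoirs have the same size, which lies between $\delta n/8$ and $\delta n/2$. There are at least $1/\alpha$ disjoint reservoirs.

Fix a reservoir $V$ and let $U=[n]\setminus V$. Let $h=u(x_{[n]})$, and let $p(\cdot\mid x_U)$ be its conditional law. To a function $f$ of $x$ we associate the following vector-valued function of $x_U$:
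$$(\mathcal Jf)(x_U)=\Big(\sqrt{p(z\mid x_U)}\;\mathbb E[f\mid h=z,x_U]\Big)_{z\in\mathbb G}.$$
Conditional expectations on null events are taken to be zero. The adjoint satisfies
$$(\mathcal J^*\Phi)(x)=\frac{\Phi(x_U)_h}{\sqrt{p(h\mid x_U)}},\qquad\mathcal J^*\mathcal J=Q_V .$$
In particular, both maps are contractions. If $|f|\le1$ pointwise, then $|\mathcal Jf|\le1$ pointwise.

The purpose of $\mathcal J$ is to let the reservoir absorb changes in the modular sum. For example, if $F$ is the parity of fair bits and $u(x_i)=x_i\bmod2$, then $\mathcal JF$ is constant.

Let $L_j$ be the orthogonal projection of $L^2(\mu^{B_j})$ onto the functions
$$c+m_j^{-1/2}\sum_{i\in B_j}a(x_i),\qquad\mathbb E_\mu a=0.\tag{4}$$
Such a function has squared norm $c^2+\|a\|^2$. Put $L=\bigotimes_{B_j\subseteq U}L_j$. Operators act on vector-valued functions coordinate by coordinate.

**Lemma 5.** For $f\in\{F,1\}$, we have $\|(1-L)\mathcal Jf\|\le3\sqrt\alpha$.

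*Proof.* Let $\Psi=\mathcal Jf$. Take $A\subseteq U$ of size $\lfloor\alpha\delta n/(8H)\rfloor$, which is at least $n/D$. Define $\Psi'$ in the same way as $\Psi$, with $U\setminus A$ in place of $U$. Since $|f|\le1$,
$$\|\Psi-\Psi'\|\le\|Q_Vf-Q_{V\cup A}f\|+\Big(\mathbb E\sum_z\big(\sqrt{p(z\mid x_U)}-\sqrt{p(z\mid x_{U\setminus A})}\big)^2\Big)^{1/2}.$$
The first term is at most $\|f-Q_{V\cup A}f\|\le\sqrt\alpha$, by Lemma 4. Squared Hellinger distance is bounded by relative entropy, so the square of the second term is at most $I(x_A;u(x_{V\cup A}))$. The set $V\cup A$ contains at least $|V|/|A|$ disjoint sets of size $|A|$. By (3) and symmetry, this information is at most $H|A|/|V|\le\alpha$.

Write the orthogonal Efron–Stein decomposition $\Psi=\sum_{J\subseteq U}\Psi_J$, where $\Psi_J$ depends on $x_J$ and has mean zero in each of these variables. As $\Psi'$ does not depend on $x_A$,
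$$\sum_{J\cap A\ne\emptyset}\|\Psi_J\|^2\le4\alpha .$$
A random $A$ meets each set with $|J|>D$ with probability at least $1/2$. These sets therefore carry squared norm at most $8\alpha$.

Since $\Psi$ is symmetric, $\|\Psi_J\|$ depends only on $|J|$. Among the sets of any fixed size at most $D$, the fraction with two positions in one block is at most $\binom D2\cdot4/k\le\alpha$. These sets carry squared norm at most $\alpha$.

The sum of the remaining components is symmetric and of degree at most one in each block. It therefore lies in the range of $L$. ∎

### 4.3 Forward and Backward Runs

Let $g'$ be the output of the RNN when it reads the blocks in the order $B_k,\dots,B_1$. Put $\bar g=(g+g')/2$, so that $\mathrm{Sym}\,\bar g=F$. The defect enters the proof only through the next lemma.

**Lemma 6.** There are labels $\ell_j=\ell_j(x_{B_j})$, each of polynomially many bits, such that $g_\ell=\mathbb E[\bar g\mid\ell_1,\dots,\ell_k]$ satisfies $\|\bar g-g_\ell\|^2\le\varepsilon/2+\alpha$.

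*Proof.* Fix $j$. Let $a$ and $b$ be the states in which the forward and backward runs enter $B_j$. The first depends on the earlier blocks and the second on the later blocks. Hence $a$, $b$ and $x_{B_j}$ are independent. Let $M_a(x_{B_j})$ and $M'_b(x_{B_j})$ be the states in which the two runs leave the block.

Take $T=\lceil2Sk^2/\alpha^2\rceil$ independent copies $b_1,\dots,b_T$ of $b$. For fixed values of $a,b_1,\dots,b_T$, the chain rule gives
$$\sum_{t=1}^TI\big(M_a;M'_{b_t}\mid M'_{b_1},\dots,M'_{b_{t-1}}\big)\le S.$$
By averaging, we can fix $t$ and $b_1,\dots,b_{t-1}$ so that the label $\ell_j=(M'_{b_1},\dots,M'_{b_{t-1}})$ satisfies
$$\mathbb E_{a,b}\,I(M_a;M'_b\mid\ell_j)\le S/T.\tag{5}$$

Write $f^\perp=f-\mathbb E[f\mid\ell_1,\dots,\ell_k]$. Let $x'$ be a conditionally independent copy of $x$ given the labels. The pairs $(x_{B_j},x'_{B_j})$ are independent across $j$. Let $x^{(j)}$ be $x$ with its first $j$ blocks taken from $x'$. Then
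$$\langle g^\perp,g'^\perp\rangle=\sum_{j=1}^k\mathbb E\big\langle g(x),\,g'(x^{(j-1)})-g'(x^{(j)})\big\rangle .$$

In the $j$th term, condition on $x$ and $x'$ outside $B_j$. This fixes $a$ and $b$. The term is then the difference between the expectations of one $[-1,1]$-valued function at
$$\big(M_a(x_{B_j}),M'_b(x_{B_j})\big)\quad\text{and at}\quad\big(M_a(x_{B_j}),M'_b(x'_{B_j})\big).$$
By Pinsker's inequality, its absolute value is at most $\sqrt{2I(M_a;M'_b\mid\ell_j)}$. Thus (5) gives $|\langle g^\perp,g'^\perp\rangle|\le k\sqrt{2S/T}\le\alpha$.

Both $g$ and $g'$ are at distance $\sqrt{\varepsilon/2}$ from $F$, so
$$\|\bar g^\perp\|^2=\tfrac14\|(g-g')^\perp\|^2+\langle g^\perp,g'^\perp\rangle\le\varepsilon/2+\alpha.\qquad∎$$

### 4.4 The Labels See Few Directions

We need two more lemmas, both proved in the Appendix.

**Lemma 7.** Let $\lambda$ be a function of $z\sim\mu^t$ with entropy at most $b$, where $b\ge1$, and let $\gamma\in(0,1)$. There exist

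- a set of *good* values of $\lambda$, of probability at least $1-\gamma^2$,
- a set $R\subseteq\mathcal X$ with $\mu(R)\le9b^2/(\gamma^4t)$, and
- a subspace $E\subseteq L^2(\mu)$ of dimension at most $3b/\gamma^2$,

such that every mean-zero $a$ that vanishes on $R$ and is orthogonal to $E$ satisfies
$$\Big\|\mathbf 1_{\lambda\text{ good}}\;\mathbb E\Big[t^{-1/2}\sum_ia(z_i)\,\Big|\,\lambda\Big]\Big\|\le2\gamma\|a\|.$$

**Lemma 8.** Let $v$ be a function of $x$ with $\|v\|\le1$, invariant under all permutations that preserve a nonempty set $A$. For $|A'|=|A|$, let $v_{A'}$ be its image under a permutation taking $A$ to $A'$. If $A_1,\dots,A_K$ are disjoint sets of this size, then
$$\Big\|\frac1K\sum_{i=1}^Kv_{A_i}-\mathrm{Sym}\,v\Big\|^2\le\frac3K .$$

Apply Lemma 7 in each block to $\lambda_j=(\ell_j,u(x_{B_j}))$, with $\gamma=\sqrt\alpha/k$. This gives sets $R_j$ and subspaces $E_j$. Put $R=\bigcup_jR_j$. Both $n\mu(R)$ and $\sum_j\dim E_j$ are polynomial.

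Let $\mathcal M\subseteq L^2(\mu)$ be the span of the constants, the functions supported on $R$, and all the $E_j$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$, and put $\Gamma=\Pi^{\otimes U}$. Note that $\Pi$ does not depend on the reservoir.

**Lemma 9.** We have $\|(1-\Gamma)\mathcal J1\|\le3\alpha^{1/4}$ and $\|(1-\Gamma)\mathcal JF\|\le\sqrt{\varepsilon/2}+4\alpha^{1/4}$.

*Proof.* Let $f\in\{F,1\}$. Let $\Phi$ be any function of $(\lambda_j)_{B_j\subseteq U}$ with $|\Phi|\le1$ pointwise. We claim that
$$|\langle(1-\Gamma)\mathcal Jf,\Phi\rangle|\le6\sqrt\alpha.\tag{6}$$

Let $G_j$ be the projection onto the functions of $\lambda_j$ that vanish outside the good values, and let $G=\bigotimes_{B_j\subseteq U} G_j$. Then $\|(1-G)\Phi\|\le\sqrt k\,\gamma$.

The operator $1-\Pi^{\otimes B_j}$ sends the function (4) to $m_j^{-1/2}\sum_i(a-\Pi a)(x_i)$, and Lemma 7 applies to $a-\Pi a$. So the contractions $G_jL_j$ and $G_j\Pi^{\otimes B_j}L_j$ differ by at most $2\gamma$ in operator norm. Telescoping over the blocks gives $\|G(1-\Gamma)L\|\le2k\gamma$.

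With Lemma 5, the left side of (6) is therefore at most $3\sqrt\alpha+\sqrt k\,\gamma+2k\gamma\le6\sqrt\alpha$.

The function $\mathcal J1$ depends only on $u(x_U)$. Taking $f=1$ and $\Phi=\mathcal J1$ in (6) proves the first assertion.

For the second, let $y=\|(1-\Gamma)\mathcal JF\|$ and $v_V=\mathcal J^*(1-\Gamma)\mathcal JF$. Then
$$\|v_V\|\le y\le1,\qquad\langle v_V,F\rangle=y^2 .$$
The function $\mathcal Jg_\ell$ depends only on $u(x_U)$ and the labels of the blocks in $U$. So (6) gives $|\langle v_V,g_\ell\rangle|\le6\sqrt\alpha$. By Lemma 6, every reservoir satisfies
$$\langle v_V,\bar g\rangle\le y\sqrt{\varepsilon/2+\alpha}+6\sqrt\alpha .$$

The function $v_V$ is symmetric within $V$ and within $U$. Its versions for different reservoirs are images of one another under permutations, and they share the same $y$. Applying Lemma 8 to at least $1/\alpha$ disjoint reservoirs gives
$$y^2=\langle\mathrm{Sym}\,v_V,\bar g\rangle\le y\sqrt{\varepsilon/2+\alpha}+8\sqrt\alpha .$$
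Hence $y\le\sqrt{\varepsilon/2+\alpha}+\sqrt8\,\alpha^{1/4}$. ∎

### 4.5 Constructing the DeepSet

*Proof of Theorem 1.* Fix a reservoir. Inside $\mathcal M$, take the orthogonal complement of the constants and the functions supported on $R$. Let $e=(e_1,\dots,e_{d_0})$ be an orthonormal basis of this complement. Its size $d_0$ is polynomial. Set
$$\sigma=\frac\alpha k,\qquad\kappa=\frac{\alpha\sigma^3}{k(d_0+1)},\qquad R^+=R\cup\{z\in\mathcal X:|e(z)|>\kappa\sqrt m\}.$$
Call the symbols in $R^+$ *rare*. By Markov's inequality, $n\mu(R^+)$ is polynomial.

For each block $B_j\subseteq U$, take an independent standard Gaussian vector $\xi_j$ and define
$$Y_j=\Big(\text{the multiset of rare entries of }x_{B_j},\quad m^{-1/2}\sum_{i\in B_j}e(x_i)+\sigma\xi_j\Big).$$
Let $Y$ be the tuple of these statistics. Norms now include the expectation over the noise.

**Step 1: predicting $F$ from $(h,Y)$.** Consider a function (4) with $a\in\mathcal M$. Write $a=a_0+\langle w,e\rangle$, where $a_0$ is constant outside $R$ and $|w|\le\|a\|$. Adding $\sigma\sqrt{m/m_j}\,\langle w,\xi_j\rangle$ to this function turns it into a function of $Y_j$.

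This operation is linear, and differs from the inclusion map by at most $\sigma$ in operator norm. Its tensor product over the blocks differs from the inclusion by at most $(1+\sigma)^k-1\le2\alpha$. Apply the tensor product to $\Gamma L\mathcal Jf$. By Lemma 5, we obtain for $f\in\{F,1\}$ a function $\Psi_f$ of $Y$ with
$$\|\Psi_f-\Gamma\mathcal Jf\|\le5\sqrt\alpha .$$

Put $v=\mathcal J^*\Psi_F$ and $c=\mathcal J^*\Psi_1$. Since $\mathcal J^*\mathcal J=Q_V$, Lemmas 4 and 9 give
$$\|v-F\|\le\sqrt{\varepsilon/2}+O(\alpha^{1/4}),\qquad\|c-1\|=O(\alpha^{1/4}).$$

Let $\mathrm{clip}$ be the projection onto the unit ball. Set $\hat F=\mathrm{clip}(v/c)$ if $c>0$, and $\hat F=0$ otherwise. The factor $\sqrt{p(h\mid x_U)}$ cancels in the ratio, so $\hat F$ is a function of $(h,Y)$. Extend it by zero to all other arguments.

Pointwise, $|\hat F-\mathrm{clip}(v)|\le|c-1|$ and $|\mathrm{clip}(v)-F|\le|v-F|$. Therefore
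$$\mathbb E\,|F-\hat F(h,Y)|^2\le\varepsilon/2+O(\alpha^{1/4}).\tag{7}$$

**Step 2: assigning positions independently.** Call the reservoir and the blocks in $U$ *slots*. Assign each position independently to a slot, with probability proportional to the size of the slot, and call this assignment $\omega$. Obtain $\omega'$ from $\omega$ by moving as few positions as possible so that every slot has its original size. The expected number of moved positions is at most $\sqrt{kn}$.

Both assignments are independent of $x$, and $F$ and $h$ are symmetric. So (7) still holds when $Y$ is computed from the blocks given by $\omega'$.

Let $\tilde e$ be $e$ with each coordinate rounded towards zero to a multiple of $n^{-2}$. Define $Y^\circ$ like $Y$, using $\omega$ and $\tilde e$. Shifting $N(0,\sigma^2I)$ by a vector $w$ changes it by at most $|w|/\sigma$ in total variation. Also, $e$ has mean zero and $\mathbb E|e|^2=d_0$. Hence the expected total variation distance between the laws of $Y$ and $Y^\circ$, given $(x,\omega)$, is at most
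$$\sqrt{kn}\,\mu(R^+)+\frac1\sigma\left(\sqrt{\frac{2d_0\sqrt{kn}}m}+\frac{\sqrt{d_0}}n\right).$$
This is a polynomial times $n^{-1/4}$, and so is at most $\alpha$. As the squared loss is at most $4$, (7) holds for $Y^\circ$.

**Step 3: keeping only two moments.** Fix $x$. The contributions of different positions to $Y^\circ$ are independent. A position with a non-rare entry contributes a vector $W_i$, which is $m^{-1/2}\tilde e(x_i)$ placed in slot $\omega_i$, or zero if that slot is the reservoir. Replace the $W_i$ one at a time by independent Gaussian vectors with the same means and covariances. Call the result $Y^*$.

This is Lindeberg's replacement argument. After convolution with $N(0,\sigma^2I)$, any $[0,1]$-valued test function has third derivatives $O(\sigma^{-3})$ in every unit direction. Taylor expansion about the mean of $W_i$ shows that one replacement costs $O(\sigma^{-3}m^{-3/2}|e(x_i)|^3)$ in total variation. For non-rare entries $|e(x_i)|\le\kappa\sqrt m$, so the expected total cost is
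$$O(\sigma^{-3}\kappa\,d_0\,n/m)=O(\alpha).$$
Thus (7) holds for $Y^*$. By Jensen's inequality it also holds with $\mathbb E[\hat F(h,Y^*)\mid x]$ as the predictor.

This predictor depends on $x$ only through $h$, the multiset of rare entries, and the two sums
$$\sum_{x_i\notin R^+}\tilde e(x_i),\qquad\sum_{x_i\notin R^+}\tilde e(x_i)\tilde e(x_i)^{\top}.$$
Polynomially many binary features determine $h$ and these sums. With probability at least $1-\alpha$, there are at most $n\mu(R^+)/\alpha$ rare entries, and power sums then recover their multiset. If there are more, output zero.

We have built a DeepSet $\hat g$ of polynomial width with $\|F-\hat g\|^2\le\varepsilon/2+O(\alpha^{1/4})$. Take $\alpha$ to be a small constant times $\eta^4$, and apply (2). ∎

## 5 Related Work

Lower bounds on the latent dimension of sum pooling are known for universal approximation (Wagstaff et al., 2022; Syed et al., 2026) and for the simulation of pairwise architectures (Zweig and Bruna, 2022). Theorem 1 gives an upper bound for each function separately, in terms of the memory needed to compute it recurrently.

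Feldman et al. (2008) showed that a deterministic streaming algorithm for an exactly symmetric function can be simulated by merging small summaries. Their merge operation is arbitrary and need not be addition. They also gave counterexamples for promise problems, and the examples in Section 6 use the same indexing idea.

Reductions to linear sketches were proved by Ganguly (2008) and by Li, Nguyen and Woodruff (2014) for very long streams with deletions. Kallaugher and Price (2020) showed that such reductions can fail for restricted streams. The closest precedents for Corollary 2 are Kannan, Mossel and Yaroslavtsev (2016), who treat the uniform distribution over $\mathbb F_2^N$, and Hosseini, Lovett and Yaroslavtsev (2019), who use Chang's lemma for modular updates. There the group is given in advance, and the stream is at least as long as the dimension. In Theorem 1 no group is given, the distribution is arbitrary, and the alphabet may be far larger than the stream.

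Lemma 12 below is a quantum de Finetti statement for symmetrized RNNs. General bounds in trace norm depend on the local dimension (Christandl et al., 2007), which here is $|\mathcal X|$. Jeronimo, Wu and Xu (2026) remove this dependence in Hilbert–Schmidt norm. Florido-Llinàs et al. (2024) use purity to find product structure in matrix product states that have low rank in every ordering. Their results need structural assumptions and an error below the inverse bond dimension, which here would be of order $2^{-S}$.

Several tools are borrowed. The use of swap tests, purities and the separability of the symmetric projector follows Harrow and Montanaro (2013). Lemma 13 is the Riesz product argument of Rudin and Chang (see Chang, 2002). The labels in Lemma 6 are chosen by the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Bar-Yossef et al. (2002) related one-way and simultaneous communication for two parties under product distributions.

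## 6 Pointer Tasks

One RNN shows that both the coefficient of $\varepsilon$ and the dependence on the number of mixture components are necessary. Its alphabet consists of a blank, *pointers* $j\in[K]$, and *records* $(j,\pm1)$. It waits for the first pointer $I$, and then multiplies the signs of all later records with index $I$. It outputs this product, or zero if there is no such record. It has $3K+1$ states.

**Proposition 10.**

(a) Let $K=n$ and $c<1$. There are i.i.d. distributions for which $\varepsilon$ stays bounded away from zero as $n\to\infty$, and DeepSets of width $o(n/\log n)$ have $\|g-\hat g\|^2\ge c\,\varepsilon$ for all large $n$.

(b) Let $K\le n$. There is a mixture of $K$ i.i.d. distributions for which $\varepsilon\le8/K$, and every DeepSet of width $d$ has
$$\|g-\hat g\|^2\ge0.39-\frac{1+2d\ln(n+1)}K .$$

*Proof.* The distributions below have two properties. The signs are uniform and independent of everything else. The first pointer is uniform in $[K]$, given the pointer positions and all other entries.

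Condition on everything except the signs and the pointer values. Let $\tau_j$ be the output if the first pointer is $j$. The nonzero $\tau_j$ are independent uniform signs. Let $W$ be the pooled vector of the non-pointer entries. Pinsker's inequality and (3) give
$$\sum_j\mathbb E\big(\mathbb E[\tau_j\mid W]\big)^2\le2H(W)\le2d\ln(n+1).$$
The DeepSet is a function of $W$ and the pointer values, while $g=\tau_I$. Hence
$$\|g-\hat g\|^2\ge\|g\|^2-2d\ln(n+1)/K.\tag{8}$$

For (a), fix a small $\beta>0$. Give each pointer probability $\beta/n^2$, each record probability $\beta/(2n)$, and the blank the rest. With probability $\beta^2+O(\beta^3)+o(1)$, there is exactly one pointer and exactly one record matching it. In that event $|F|=1/2$, and $g\ne0$ half of the time. All other inputs that contain a pointer and a matching record have total probability $O(\beta^3)$.

So $\|g\|^2$ and $\varepsilon=2(\|g\|^2-\|F\|^2)$ both equal $\beta^2/2+O(\beta^3)+o(1)$. Now apply (8).

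For (b), choose the component $I$ uniformly. In that component, the pointer $I$ has probability $1/2$ and each record has probability $1/(4K)$. A matching record occurs with no pointer before it with probability at most $1/K$. Unless this happens in $x$ or in $x_\pi$, the two outputs agree, so $\varepsilon\le8/K$. Also $\|g\|^2\ge1-e^{-1/2}-1/K$. Apply (8) again. ∎

## 7 Discussion

On i.i.d. inputs, the order-independent information in a small recurrent state can be collected by a small number of sums. Any further advantage of the RNN is bounded by its shuffle defect.

Recurrence can still help in two ways. The first is computation. Theorem 1 bounds the width of the pooled vector, and does not bound the size of networks implementing $\varphi$ and $\rho$. It is therefore consistent with the parity separation. The second is adaptation to the source. The features in Theorem 1 depend on $\mu$ and $n$, whereas an RNN can identify the source from a prefix and then decide what to aggregate. Proposition 10(b) with $K=n$ shows that this can save an exponential amount of memory while the defect tends to zero.

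The exponent $C$ obtained from the proof is large, and we have not optimized it. It remains open whether a width nearly linear in $S$ suffices, and when the features can be found efficiently from a trained model.

## Appendix: Missing Proofs

The letters $m$ and $K$ are local to each proof below.

### A.1 Proof of Lemma 8

Let $m=|A|$. We may assume $K\ge2$. The Kneser graph joins disjoint $m$-subsets of $[n]$. Its eigenvalues are $(-1)^i\binom{n-m-i}{m-i}$ for $0\le i\le m$, where $i=0$ corresponds to the constants (Lovász, 1979). On mean-zero functions, its normalized adjacency operator therefore has norm at most $m/(n-m)\le2/K$.

The vectors $w_{A'}=v_{A'}-\mathrm{Sym}\,v$ have norm at most one and average to zero over $A'$. By symmetry, $\langle w_{A'},w_{A''}\rangle$ is the same for all disjoint pairs. Its absolute value is thus at most $2/K$. Expanding the square gives the bound $1/K+2/K$. ∎

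### A.2 Proof of Lemma 4

We work over $\mathbb C$ and regard $F$ as a vector in $\mathcal H^{\otimes n}\otimes\mathcal Y$, where $\mathcal H=L^2(\mu)$. A *test* on $m$ positions is an operator $0\le T\le1$ on $\mathcal H^{\otimes m}$. Write $\langle T\rangle=\langle F,TF\rangle$. Since $F$ is symmetric, this does not depend on which positions $T$ acts on. In a tensor product of tests, the factors act on disjoint positions.

Let $P_j$ be the projection of $\mathcal H^{\otimes j}$ onto the functions of the state $s_j$. It has rank at most $2^S$. When it acts on the first $j$ positions, it fixes $g$.

**Lemma 11.** Let $T$ be a test on $m$ positions. Let $P$ be an orthogonal projection on the first $j\le n/2$ positions. Then
$$\langle T\rangle\le\langle P\otimes T\rangle^{1/2}+\|g-Pg\|+4\sqrt{m/n}.$$

*Proof.* We may assume $m\le n/4$. Average $T$ over the permutations of its positions, which changes neither $\langle T\rangle$ nor $\langle P\otimes T\rangle$. Choose $K=\lfloor n/(2m)\rfloor$ disjoint $m$-sets outside the first $j$ positions. Let $v_i$ be $TF$ with $T$ acting on the $i$th set, and let $\bar v$ be the average of the $v_i$. By Lemma 8,
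$$\langle T\rangle=\langle\mathrm{Sym}\,v_1,g\rangle\le|\langle\bar v,g\rangle|+\sqrt{3/K}\le\|P\bar v\|+\|g-Pg\|+4\sqrt{m/n}.$$
Finally, $\|Pv_i\|^2=\langle P\otimes T^2\rangle\le\langle P\otimes T\rangle$. ∎

The next lemma says that a test which rejects every product vector also rejects $F$. The test may act on a polynomially small fraction of all positions.

**Lemma 12.** Let $Z$ be a test on $m\le\alpha^5n/(100S)$ positions. Suppose that $\langle\theta^{\otimes m},Z\theta^{\otimes m}\rangle\le\alpha$ for every unit vector $\theta\in\mathcal H$. Then $\langle Z\rangle\le14\alpha$.

*Proof.* Put $\Lambda=5S/\alpha$, $K=\lceil\Lambda/\alpha^2\rceil\le6S/\alpha^3$ and $N=\lfloor n/2\rfloor$. Choose $2K$ disjoint $m$-sets outside $[N]$, and let $Z_j$ be $Z$ acting on the $j$th set.

*Repeating the test.* Write $Z^1=Z$ and $Z^0=1-Z$. For a binary string $z$ of weight $|z|$, write $Z^z=\bigotimes_jZ^{z_j}$. Define tests on the first $K$ sets and on the last $K$ sets, respectively, by
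$$T=\sum_{|z|\ge12\alpha K}Z^z,\qquad T'=\sum_{|z|\le10\alpha K}Z^z .$$
On either group of sets, $\sum_zZ^z=1$ and $\sum_z|z|Z^z=\sum_jZ_j$. Hence
$$\frac1K\sum_{j\le K}Z_j\le12\alpha+T,\qquad\frac1K\sum_{j>K}Z_j\ge10\alpha(1-T').\tag{9}$$
By the first inequality it suffices to show $\langle T\rangle\le2\alpha$. Suppose instead that $\langle T\rangle>2\alpha$.

The weights $\langle Z^z\rangle$ for $z\in\{0,1\}^{2K}$ are nonnegative and exchangeable, and their sum is at most one. Given $|z|$, the first half of $z$ is a sample without replacement. Its weight exceeds $|z|/2$ by $\alpha K$ or more with probability at most $e^{-2\alpha^2K}$ (Hoeffding, 1963). Therefore
$$\langle T\otimes T'\rangle\le e^{-2\Lambda}.\tag{10}$$

*Conditioning on swap tests.* Let $\psi=T^{1/2}F$. For $J\subseteq[N]$, let $\sigma_J$ be the partial trace of $\psi\psi^*$ onto the positions in $J$. Since $4\sqrt{Km/n}\le\alpha$, Lemma 11 gives
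$$\operatorname{Tr}(\sigma_JP_{|J|})=\langle P_{|J|}\otimes T\rangle\ge\alpha^2 .$$
By Cauchy–Schwarz, $\operatorname{Tr}\sigma_J^2\ge\alpha^42^{-S}\ge e^{-\Lambda}$.

On two copies of the whole space, let $W_t$ exchange the two copies of position $t$. Define the projections $E_i=\prod_{t\le i}(1+W_t)/2$. For $0\le i\le N$,
$$w_i:=\|E_i(\psi\otimes\psi)\|^2=2^{-i}\sum_{J\subseteq[i]}\operatorname{Tr}\sigma_J^2\ge e^{-\Lambda}.$$
As $w_0\le1$, some $i<N$ has $w_{i+1}/w_i\ge1-\Lambda/N$. Fix this $i$, and put $\Phi=E_i(\psi\otimes\psi)/\sqrt{w_i}$. From now on, $Z_j$ and $T'$ act on the first copy.

*A lower bound.* The operators $E_i$ and $T'$ commute, so (10) gives $\langle\Phi,T'\Phi\rangle\le e^{-2\Lambda}/w_i\le1/2$. By (9), some $j>K$ has
$$\langle\Phi,Z_j\Phi\rangle\ge5\alpha.\tag{11}$$

*An upper bound.* Call a position *untouched* if neither $T$ nor $E_i$ acts on it. The projection $(1+W_t)/2$ is a positive multiple of $\int vv^*\otimes vv^*\,dv$, where $v$ is uniform on the unit sphere of $\mathcal H$. Insert this identity for each $t\le i$. It shows that the partial trace of $\Phi\Phi^*$ onto the untouched positions of both copies is a mixture
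$$\int\varrho_v\otimes\varrho_v\,d\nu(v).$$
Here $\nu$ is a probability measure on tuples $v=(v_1,\dots,v_i)$. The density operator $\varrho_v$ is obtained from $\psi$ by projecting each position $t\le i$ onto $v_t$, taking the partial trace, and normalizing. In particular, $\varrho_v$ is invariant under permutations of the untouched positions.

Let $\tau_v$ be the marginal of $\varrho_v$ on one position, and let $\theta_v$ be a top unit eigenvector of $\tau_v$. Position $i+1$ is untouched, so
$$\frac{w_{i+1}}{w_i}=\int\frac{1+\operatorname{Tr}\tau_v^2}2\,d\nu .$$
Since $\langle\theta_v,\tau_v\theta_v\rangle\ge\operatorname{Tr}\tau_v^2$, we get
$$\int\big(1-\langle\theta_v,\tau_v\theta_v\rangle\big)\,d\nu\le2\Lambda/N .$$

Let $O_v$ be the projection onto $\theta_v^{\otimes m}$. By the hypothesis on $Z$ and the union bound for commuting projections,
$$Z\le2O_vZO_v+2(1-O_v)Z(1-O_v)\le2\alpha+2\sum_{t=1}^m(1-\theta_v\theta_v^*)_t .$$
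The $j$th set is untouched. Hence $\langle\Phi,Z_j\Phi\rangle\le2\alpha+4m\Lambda/N<3\alpha$, which contradicts (11). ∎

**Lemma 13.** Let $r_0=\lfloor8(S+1)/\alpha^2\rfloor+1$ and $1\le m\le n$. Let $\Theta$ be the set of functions $\chi:\mathcal X\to\mathbb C$ with $|\chi|\equiv1$ and $\|P_m\chi^{\otimes m}\|^2\ge\alpha/2$. There are $\chi_1,\dots,\chi_r\in\Theta$, with $r<r_0$, such that every $\chi\in\Theta$ satisfies
$$|\langle\chi^c,\chi\rangle|^m>2^{-r_0}\quad\text{for some }c\in\{0,\pm1\}^r,$$
where $\chi^c$ denotes $\prod_j\chi_j^{c_j}$.

*Proof.* Call $\chi_1,\dots,\chi_r\in\Theta$ *dissociated* if $|\mathbb E\chi^c|^m\le2^{-r_0}$ for all $c\ne0$. Take such a sequence with $r\le r_0$, and put $X_j=\chi_j^{\otimes m}$ and $t=\alpha/2$.

For $|y|\le1$ we have $e^{ty}\le e^{t^2/2}(1+y\tanh t)$. Multiply these inequalities and expand. For any phases $\omega_j$, this gives
$$\mathbb E\exp\Big(t\sum_j\operatorname{Re}(\omega_jX_j)\Big)\le e^{rt^2/2}(1+2^r2^{-r_0})\le2e^{rt^2/2}.$$
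For each value of $s_m$, choose the phases so that $\omega_j\mathbb E[X_j\mid s_m]\ge0$. Jensen's inequality, followed by summation over the at most $2^S$ choices, gives
$$\exp\Big(t\sum_j\mathbb E\big|\mathbb E[X_j\mid s_m]\big|\Big)\le2^{S+1}e^{rt^2/2}.$$
Each expectation in the sum is at least $\|P_mX_j\|^2\ge t$. Hence $rt^2/2\le S+1$, and so $r<r_0$.

Take a longest dissociated sequence. Appending any $\chi\in\Theta$ destroys dissociation, which is the assertion. ∎

*Proof of Lemma 4.* We prove the bound with $4\alpha^{1/4}$ in place of $\alpha$. The lemma then follows by running the argument with $(\alpha/4)^4$, and decreasing $\delta$ if necessary. With $\Lambda=5S/\alpha$, set
$$m_0=\Big\lfloor\frac{\alpha^5n}{300S}\Big\rfloor,\qquad m_1=\Big\lfloor\frac{\alpha m_0}{16\Lambda}\Big\rfloor,\qquad m_2=\Big\lfloor\frac{\alpha m_1}{32r_0}\Big\rfloor .$$
The ratio $n/m_2$ is polynomial.

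Apply Lemma 13 at length $m_1$. Take $q=\lceil2\pi r_0n/\sqrt\alpha\rceil$, and choose $u=(u_1,\dots,u_r):\mathcal X\to\mathbb Z_q^r$ so that $|\chi_j-\exp(2\pi iu_j/q)|\le\pi/q$ pointwise. Fix $1\le m\le m_2$. Let $Q$ be the projection of $\mathcal H^{\otimes m}$ onto the functions of $u(x_{[m]})$. We must bound $\langle1-Q\rangle$.

Let $P'$ be the projection onto the functions of $s_{m_0}$ that vanish on states of probability less than $\alpha2^{-S}$. Then $\|g-P'g\|\le\sqrt\alpha$. We claim that
$$Z=P'\otimes P_{m_1}\otimes(1-Q)$$
satisfies the hypothesis of Lemma 12. Its value on a tensor power of a unit vector $\theta$ is a product of three numbers in $[0,1]$. Suppose that the first two exceed $\alpha$. We show that the third does not.

From the first factor,
$$\alpha<\|P'\theta^{\otimes m_0}\|^2\le\frac{2^S}\alpha\sum_s\Big(\mathbb E\big[|\theta|^{\otimes m_0}\mathbf 1_{s_{m_0}=s}\big]\Big)^2\le\frac{2^S}\alpha(\mathbb E|\theta|)^{2m_0}.$$
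Thus $(\mathbb E|\theta|)^{2m_0}\ge e^{-\Lambda}$. Put $\chi=\theta/|\theta|$, with $\chi=1$ where $\theta=0$. For every $t\le m_1$,
$$\|\theta^{\otimes t}-\chi^{\otimes t}\|^2=2-2(\mathbb E|\theta|)^t\le\Lambda t/m_0\le\alpha/16.\tag{12}$$

The second factor and (12) give $\|P_{m_1}\chi^{\otimes m_1}\|\ge\frac34\sqrt\alpha$, so $\chi\in\Theta$. Let $c$ be given by Lemma 13. The squared distance from $\chi^{\otimes m}$ to a suitable phase times $(\chi^c)^{\otimes m}$ is
$$2-2|\langle\chi^c,\chi\rangle|^m\le2r_0m/m_1\le\alpha/16 .$$
Moreover, $(\chi^c)^{\otimes m}$ is pointwise within $\pi rn/q\le\sqrt\alpha/2$ of a function of $u(x_{[m]})$. Together with (12), these bounds give $\|(1-Q)\theta^{\otimes m}\|\le\sqrt\alpha$, proving the claim.

Lemma 12 now gives $\langle Z\rangle\le14\alpha$. Apply Lemma 11 first with $P'$ and then with $P_{m_1}$:
$$\langle P_{m_1}\otimes(1-Q)\rangle\le\sqrt{14\alpha}+\sqrt\alpha+\alpha\le6\sqrt\alpha,$$
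$$\langle1-Q\rangle\le\sqrt6\,\alpha^{1/4}+\alpha\le4\alpha^{1/4}.\qquad∎$$

### A.3 Proof of Lemma 7

Let $\nu_\lambda$ be the average over $i$ of the conditional law of $z_i$ given $\lambda$. Put $r(y,\lambda)=\nu_\lambda(y)/\mu(y)-1$. Expectations of $r$ are taken with $y\sim\mu$ independent of $\lambda$. For mean-zero $a$,
$$\mathbb E\Big[t^{-1/2}\sum_ia(z_i)\,\Big|\,\lambda\Big]=\sqrt t\;\mathbb E_y[a(y)r(y,\lambda)].$$

By convexity and (3),
$$\mathbb E[(1+r)\ln(1+r)-r]=\mathbb E\,\mathrm{KL}(\nu_\lambda\|\mu)\le b/t .$$
The integrand is at least $r^2/3$ when $|r|\le1$, and at least $r/3$ when $r>1$. Split $r=r'+r''$ according to these two cases. Then $r''\ge0$, and both $\mathbb E(r')^2$ and $\mathbb Er''$ are at most $3b/t$.

The operator with kernel $\sqrt t\,r'$ has squared Hilbert–Schmidt norm at most $3b$. Let $E$ be the span of its right singular vectors with singular value above $\gamma$. Then $\dim E\le3b/\gamma^2$, and the operator has norm at most $\gamma$ on $E^\perp$.

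Call $\lambda$ good if $\mathbb E_yr''\le3b/(t\gamma^2)$, and let $R=\{y:\mathbb E_\lambda r''>\gamma^4/(3b)\}$. Markov's inequality gives the two probability bounds. Restrict the kernel $\sqrt t\,r''$ to good $\lambda$ and to $y\notin R$. By Schur's test, its squared operator norm is at most
$$t\cdot\frac{3b}{t\gamma^2}\cdot\frac{\gamma^4}{3b}=\gamma^2 .$$
Adding the bounds for $r'$ and $r''$ proves the lemma. ∎

### A.4 Proofs of the Corollaries

In both proofs we rescale $\eta$ at the end, which only changes $C$.

*Proof of Corollary 2.* Fix the random bits so that the error probability is at most $\beta$, and encode the values of $y$ and of the algorithm as one-hot vectors. By (2), $\varepsilon/2+\|F-y\|^2\le2\beta$. Theorem 1 gives
$$\|y-\hat g\|^2\le2\|y-F\|^2+2\|F-\hat g\|^2\le4\beta+2\eta .$$
Replace the decoder by the most likely value of $y$ given the pooled vector. If the conditional probabilities are $p_i$, its conditional error is $1-\max_ip_i\le1-\sum_ip_i^2$. The right side is the conditional variance of $y$, whose expectation is at most $\|y-\hat g\|^2$. ∎

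*Proof of Corollary 3.* Let the components be $\mu_c^n$, with weights $w_c$ and defects $\varepsilon_c$, so that $\varepsilon=\sum_cw_c\varepsilon_c$. Mix each $\mu_c$ with the uniform distribution at rate $\eta/n$. This changes all bounded losses by $O(\eta)$, so we may assume $\mu_c\ge\eta/(n|\mathcal X|)$.

Let $\hat g_c$ be the DeepSet from Theorem 1 for $\mu_c$, clipped to the unit ball. By convexity, the predictor $\sum_c\Pr(c\mid x)\hat g_c(x)$ has error at most $\sum_cw_c(\varepsilon_c+\eta)=\varepsilon+\eta$.

Pool the features of all the $\hat g_c$, together with each $\ln\mu_c$ rounded to a multiple of $\eta/n$. The additional sums determine the posterior probabilities up to a factor $e^{\pm2\eta}$. Using these approximate probabilities adds $O(\eta)$ to the error. ∎
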